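# Spare Sinks and the Approximability of Sensor Network Lifetime: The Case of Unequal Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo and Hubaux reduced lifetime maximization with $m$ mobile sinks to a p-median problem and inferred a constant-factor approximation. We determine how well the problem can be approximated when the sensors lie in the plane, each has its own fixed range, and sinks pause at sensor locations. An algorithm may use $\beta m$ sinks and is compared with the optimum for $m$. For $n$ sensors with identical data rates and batteries, let $\delta(\beta)$ be the best exponent of a ratio $O(n^{\delta})$ achievable in randomized polynomial time. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that $\delta(\beta)=1$ on an interval $[1,\beta_0]$ with $\beta_0>1$, and that $\delta(\beta)=e^{-(1+o(1))\beta}$ as $\beta\to\infty$. Thus no constant multiple of the sinks buys a constant factor, but the exponent decays exponentially, at a rate that we identify exactly.

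**Index Terms**—Bicriteria approximation, inapproximability, lifetime, sink mobility, transmission graphs.

## I. INTRODUCTION

Sensors near a sink relay most of the traffic of a wireless sensor network, so moving the sinks occasionally can prolong its life. Luo and Hubaux [1] formalized the joint choice of sink layouts, pause times and routes as the *maximizing network lifetime* (MNL) problem. They proved it NP-hard and showed that an approximate p-median oracle yields an approximate schedule. Using the algorithm of Arya *et al.* [2] as the oracle, they inferred a ratio close to 3.

That last step needs metric costs. In the model of [1], a sink takes over the work of the node that hosts it, which is called the *substitution effect*. A node can therefore be free as a destination and very expensive as a relay. Moreover, nodes may have different ranges, so links can be one-way. We show that the first feature alone rules out any constant factor, and that the two together make the failure survive any constant multiple of the sinks.

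Our contributions concern networks in the plane with sinks at node locations. The lower bounds hold with identical rates and batteries.

- With exactly $m$ sinks, the ratio $n^{1-\epsilon}$ is NP-hard to achieve even when all ranges are equal. With ranges in $\{1,2,4\}$, it remains so with $\beta_0m$ sinks, for an absolute constant $\beta_0>1$. The ratio $O(n)$ is achievable on such networks.
- For every $\epsilon>0$ and every sufficiently large constant $\beta$, the ratio $n^{e^{-(1+\epsilon)\beta}}$ is NP-hard to achieve with $\beta m$ sinks. Here the ranges differ by a constant factor that depends on $\beta$.
- For such $\beta$, a randomized algorithm achieves $O(n^{e^{-(1-\epsilon)\beta}})$ with $\beta m$ sinks, for identical rates and arbitrary ranges and batteries.

The last two statements form our main result, Theorem 1.

Section II reviews earlier work, and Sections III and IV give the model and the problem. Section V proves the lower bounds, Section VI gives the algorithms, and Section VII concludes. Three lemmas are proved in the appendices.

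## II. RELATED WORK

### A. Sink Placement and the p-Median Problem

Besides [1], NP-hardness is known for static base station placement [3] and for scheduling virtually moving base stations [4]. We know of no earlier polynomial inapproximability bound for MNL.

The ratio for metric p-median has improved since [2], and a recent preprint reaches $1+2/e+\epsilon$ [5]. By our lower bounds, no such improvement transfers to MNL. For arbitrary costs, Lin and Vitter [6] obtain near-optimal cost with $O(\log n)$ times as many facilities. We use their filtering step, but allow only a constant multiple.

### B. Covering Problems

The closest structural result is due to An, Kadria, Mulzer and Roditty [7]. They show that when two paths cross in a transmission graph, one source reaches the other target, and they deduce that reachability sets have VC dimension at most four. The first step of our Lemma 5 is their argument with path costs added. Browne and Chang [8] bound the shallow cell complexity of balls in planar graphs, which permits quasi-uniform sampling [9]. Our graphs are not planar, and we control only those balls that gain no sample point when their radius doubles. Such sets with an undecided margin are partial concepts [10], whose hitting sets are studied in [11].

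Our counting follows Clarkson and Shor [12] and its use for pseudo-disks [13]. Lemma 6 is in the spirit of the exponential decay lemma of [14]. Lemma 4 adapts the set cover reductions of Feige [15], Trevisan [16] and Moshkovitz [17]; we prove it because we need an additional coloring property.

## III. SYSTEM MODEL

We use the on-graph model of [1] with Euclidean links. As in the analysis there, link rates are not binding.

- A) The set $\mathcal V$ consists of $n\ge2$ nodes in the plane. Node $i$ has range $R_i$, and $(i,j)$ is a link if $|ij|\le R_i$.
- B) Node $i$ has energy $E_i>0$ and generates data at rate $\lambda_i>0$. It spends $e_i^{\rm tx}>0$ per unit sent and $e^{\rm rx}\ge0$ per unit received.
- C) A *layout* is a set $S\subseteq\mathcal V$ of nodes hosting sinks. A node spends no energy while it hosts a sink.
- D) A *schedule* is a sequence of epochs. Each has a duration, a layout, and a splittable flow that delivers all generated data to the layout. No node may exceed its energy. The *lifetime* is the total duration.

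A network is *homogeneous* if $E_i=\lambda_i=e^{\rm rx}=1$, $R_i\ge1$ and $e_i^{\rm tx}=R_i^2$ for all $i$. Its ranges may differ.

*Remarks:* The quadratic law only fixes constants in our lower bounds. Our constructions put several nodes at one integer point. Perturbing the positions and slightly enlarging the ranges separates these nodes without changing any link.

## IV. PROBLEM FORMULATION

### A. Approximation With Spare Sinks

Let $T_m$ be the maximum lifetime with at most $m$ sinks per epoch. A *$(\beta,\alpha)$-approximation* returns a schedule with at most $\beta m$ sinks per epoch and lifetime at least $T_m/\alpha$. We may assume $T_m>0$ and $\beta m<n$.

Define $\delta(\beta)$ as the infimum of all $\delta\ge0$ for which homogeneous networks admit a $(\beta,O(n^\delta))$-approximation in expected polynomial time.

### B. The Dual View

Given weights $w:\mathcal V\to\mathbb R_{\ge0}$, the cost of a path $v_0,\dots,v_h$ is

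$$\sum_{a=0}^{h-1}w(v_a)\left(e^{\rm tx}_{v_a}+1_{a>0}\,e^{\rm rx}\right).$$

Let $d(i,s)$ be the least cost of a path from $i$ to $s$, or $\infty$ if there is none. Put

$$B(i,r)=\{s:d(i,s)\le r\},\qquad \rho(w,S)=\sum_i\lambda_i\min_{s\in S}d(i,s),\qquad G(w)=\sum_iE_iw(i).$$

The following lemma restates the primal-dual method of [1], [18] with spare sinks.

*Lemma 1:*

(a) If $\rho(w,S)\ge b>0$ whenever $|S|\le m$, then $T_m\le G(w)/b$.

(b) Suppose that, for every positive $w$, an oracle returns $S$ with $|S|\le\beta m$ and $\rho(w,S)\le\alpha\min_{|S'|\le m}\rho(w,S')$. Then $O(n\log n)$ calls give a $(\beta,3\alpha)$-approximation.

*Proof:* (a) Decompose the flow of an epoch into paths. This shows that the $w$-weighted power consumption is at least $\rho(w,S)$. The total weighted energy is $G(w)$.

(b) Let $u_v$, initially 0, be the energy spent by $v$ divided by $E_v$. Call the oracle with $w(v)=2^{u_v}/E_v$ and route along cheapest paths. Run this epoch until some $u_v$ has grown by 1, and let $\Delta$ be its duration.

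By (a), $\rho(w,S)\le\alpha G(w)/T_m$. Since $2^z\le1+z$ on $[0,1]$, the epoch multiplies $G(w)=\sum_v2^{u_v}$ by at most $1+\alpha\Delta/T_m$.

Stop once $u=\max_vu_v\ge2\log_2n$, which takes $O(n\log n)$ epochs. Then $2^u\le n\exp(\alpha\sum\Delta/T_m)$. Dividing all durations by $u$ gives a feasible schedule of lifetime at least $T_m\ln2/(2\alpha)>T_m/(3\alpha)$. ■

*Remarks:* Consider a path $i$–$s$–$j$ with $w(s)$ large. Then $d(i,j)$ can exceed $d(i,s)+d(j,s)$ by any factor, which is why [2] does not apply. We do not dispute the conditional Proposition 4 of [1], only the remark that follows it.

Irrational weights and probabilities in our algorithms may be replaced by rational approximations of polynomial length.

## V. HARDNESS OF THE PROBLEM

### A. Stations and Wires

All networks in this section are homogeneous. Fix an integer $N$. A *station of level $c$* consists of $N^c$ nodes of equal range at one integer point. A *wire* is a designated nonempty set of stations of one level. A node *serves* a wire if it is within range of some node of that wire. In particular, the wire's own nodes serve it.

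Let $\ell$ be the number of stations, and let $\kappa=1+\max_iR_i^2$.

*Lemma 2:*

(a) Let $S$ consist of at most $m$ stations of level 0. Suppose every other station has a directed path of stations to $S$ on which only the last station may have lower level than the first. Then $T_m\ge1/(\kappa\ell)$.

(b) Suppose that all links leaving a wire of positive level go to lower levels. Suppose also that every layout of size at most $m'$ either is unreachable from some node or leaves a wire of positive level unserved. Then $T_{m'}\le\ell/N$.

*Proof:* (a) Keep the sinks at $S$. Route each station's data along its path, dividing it evenly within each station. Each station adds at most one unit of load to any node outside $S$.

(b) Give weight $N^{-c}$ to the nodes of level $c$, so that $G(w)=\ell$. An unserved wire of level $c\ge1$ has at least $N^c$ nodes. Any path from one of them to a sink uses a relay of lower level, at cost at least $N^{1-c}$. Hence $\rho(w,S)\ge N$ for every layout of size at most $m'$, and Lemma 1(a) applies. ■

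The two bounds differ by the factor

$$N/(\kappa\ell^2).\tag{1}$$

In our reductions $\kappa$ is constant, and we may assume that $\ell$ exceeds any given constant. If only levels 0 and 1 occur, take $N=\ell^{a}$ with $a=\lceil4/\epsilon\rceil$. Then $n\le\ell^{a+1}$, and (1) exceeds $\ell^{a-3}\ge n^{1-\epsilon}$.

*Proposition 1:* For every $\epsilon\in(0,1)$, a $(1,n^{1-\epsilon})$-approximation is NP-hard on homogeneous networks with all ranges equal to 1.

*Proof:* VERTEX COVER is NP-hard on planar graphs of maximum degree three without isolated vertices [19]. Take a planar orthogonal grid drawing of polynomial size [20] and scale it by 12. Lengthen every edge by 2 with a detour in one straight piece: in local coordinates, replace $(6,0)$ by $(5,1),(6,1),(7,1)$. Every edge now has length $2\bmod4$.

The integer points of the drawing with even coordinate sum are the vertices of a subdivision, and the odd points represent its edges. Each original edge has gained an even number of vertices. The minimum cover has therefore grown by exactly half the number of new vertices.

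Put a level-0 station at each even point. Put a level-1 station, forming its own wire, at each odd point. The links between stations are exactly the incidences of the subdivision.

Suppose the subdivision has a cover of size at most $m$, and place the sinks there. Odd stations reach a sink in one hop and uncovered even stations in two, so Lemma 2(a) applies.

Otherwise, take any $m$ sinks and associate each sink on an odd point with an adjacent even point. Some edge is not covered by the resulting vertices, and its station is unserved. Lemma 2(b) applies. ■

### B. Drawing a Colored Set Family

A *$k$-colored family* consists of nonempty subsets of $\{1,\dots,p\}$, each with a color in $\{1,\dots,k\}$, such that sets of equal color are disjoint. Put $a_c=20\cdot3^c$ and $H=10a_k$.

*Lemma 3:* For fixed $k$, one can construct in polynomial time *ports* $(X_i,0)$, with $X_1<\dots<X_p$ in $20\mathbb Z$, and for each set $f$ a path of polynomial length in the grid $20\mathbb Z^2$, such that:

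1. The strips $|x-X_i|\le H$ are disjoint, and every path crosses each of them horizontally. In strip $i$, a path $f$ of color $c$ has height $a_c$ if $i\in f$, and absolute height at least $9a_k$ otherwise.
2. All horizontal pieces of color $c$ have height $a_c\bmod H$.
3. Paths meet only in proper crossings of two paths of different colors.

*Proof:* Give the sets distinct numbers $h(f)\in\{1,2,\dots\}$. Let $g_c(i)=h(f)$ if a set $f$ of color $c$ contains $i$, and $g_c(i)=0$ if there is no such set. In strip $i$, draw a set $f$ of color $c$ at height

$$a_c+H\,(h(f)-g_c(i)).$$

Between consecutive strips, all paths of one color must shift by the same amount. Shift the paths one at a time, each on its own vertical grid line. Within a color, go from top to bottom for an upward shift and from bottom to top for a downward shift. Paths of equal color then never meet. Paths of different colors never share a height, so they meet only in proper crossings. ■

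We turn a path into a wire by placing a station of range 1 at each of its integer points. Where wires of different levels cross, the higher one forms a *bridge*. Its three stations nearest the crossing are deleted, and its two stations at distance 2 from the crossing receive range 4.

Both wires remain strongly connected. Links between them go only from the higher to the lower. The enlarged disks lie within distance 6 of the crossing, so they meet no third wire.

### C. A Small Fraction of Spare Sinks

*Proposition 2:* There is $\beta_0>1$ such that, for every $\epsilon\in(0,1)$, a $(\beta_0,n^{1-\epsilon})$-approximation is NP-hard on homogeneous networks with ranges in $\{1,2,4\}$.

*Proof:* Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses [15]. Put $\beta_0=1+\gamma_0/20$. Let $m$ be five times the number of variables, so that there are $m/3$ clauses.

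*Construction.* Give each variable ten consecutive ports, alternately positive and negative. Assign each occurrence its own port of the correct sign. The clauses become disjoint sets, which we draw by Lemma 3 with $k=1$. Join each path to its three ports by vertical segments. The resulting tree, including these ports, is a *clause wire* of level 0 and range 1. Each unused port is a level-0 station of range 2.

For each variable, draw a rectangle with horizontal sides at heights $0$ and $-20$, extending 20 beyond its first and last ports. Place level-1 stations along it, bridging all crossings with clause wires. At each port, delete the three nearest rectangle stations and give range 2 to the two at distance 2. This cuts the rectangle into ten wires, called *arcs*.

No link leaves a clause wire, and links leaving an arc go to level 0. A port serves two consecutive arcs, and any other node serves at most one arc.

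*Satisfiable formulas.* For each variable, put sinks on the five ports of its true sign. Every clause wire contains a sink, and every arc has a sink at one end. An unused port without a sink sends through an adjacent arc. Lemma 2(a) applies.

*Unsatisfiable formulas.* Suppose that at most $\beta_0m$ sinks are reachable from all nodes and serve all arcs. Then every clause wire contains a sink. Each variable needs at least five sinks for its arcs, and no sink serves two variables.

Call a variable *regular* if exactly five sinks serve its arcs. These must be its five ports of one sign, which defines its truth value. At most $(\beta_0-1)m$ variables are irregular. Hence at most $6(\beta_0-1)m$ sinks do not belong to regular variables.

Each of these sinks lies on at most one clause wire. So the assignment violates at most $6(\beta_0-1)m<\gamma_0m/3$ clauses, a contradiction. Lemma 2(b) applies with $m'=\lfloor\beta_0m\rfloor$. ■

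*Remarks:* These networks are not strongly connected. Those of Propositions 1 (for a connected input graph) and 3 are.

### D. Any Constant Multiple of the Sinks

*Lemma 4:* For every $\epsilon\in(0,1)$ and every sufficiently large constant $\beta$, there is $k_0\le e^{(1+\epsilon)\beta}$ for which the following gap problem is NP-hard.

INSTANCE: A $k_0$-colored family and an integer $m$.

QUESTION: Does some hitting set have size at most $m$, or does every hitting set have size greater than $\beta m$?

*Proof:* See Appendix A. ■

*Proposition 3:* For every $\epsilon\in(0,1)$ and every sufficiently large constant $\beta$, a $(\beta,n^{e^{-(1+\epsilon)\beta}})$-approximation is NP-hard on strongly connected homogeneous networks whose ranges are bounded in terms of $\beta$.

*Proof:* Apply Lemma 4 with $\epsilon/2$. Add the set of all points in a new color. Then duplicate the whole family, using fresh colors for the copies. The minimum size of a hitting set is unchanged, and there are $k=2(k_0+1)$ colors.

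*Construction.* Draw the family by Lemma 3. Make each path of color $c$ a wire of level $c$, with bridges at the crossings. Make each port a level-0 station of range $a_k$. If $i\in f$ and $f$ has color $c$, call the station of $f$ at $(X_i,a_c)$ a *terminal* and give it range $a_c$.

The disk of this terminal lies inside strip $i$, between heights $0$ and $2a_c<3a_c$. It contains port $i$. Its other stations belong to $f$ or to lower wires whose sets contain $i$. Thus all links leaving a wire go to lower levels. Each port reaches all its terminals, so the wire of the full set makes the network strongly connected.

There are two kinds of nodes. A node in the disk of a terminal of port $i$ serves only wires whose sets contain $i$. Any other node serves at most two wires.

*Small hitting set.* Put the sinks on its ports. Each wire routes internally to a terminal whose port has a sink. Every other port sends into one of its wires. Lemma 2(a) applies.

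*No hitting set of size at most $\beta m$.* Suppose that at most $\beta m$ sinks serve all wires, and that $q$ of them are of the second kind. These $q$ sinks serve at most $2q$ wires, so they serve both copies of at most $q$ sets. Choose one point from each such set, and add the point $i$ associated with each sink of the first kind. This is a hitting set of size at most $\beta m$, a contradiction. Lemma 2(b) applies.

*The gap.* Take $N=\ell^6$, so that $n\le\ell N^k\le\ell^{7k}$. The reduction is polynomial because $k$ is constant. The gap (1) is

$$\ell^4/\kappa>\ell^{7/2}\ge n^{1/(2k)},$$

and $2k\le e^{(1+\epsilon)\beta}$ for large $\beta$. ■

## VI. MAXIMIZING NETWORK LIFETIME WITH SPARE SINKS

By Lemma 1(b), it suffices to approximate $\rho^*=\min_{|S|\le m}\rho(w,S)$ for a fixed positive $w$.

### A. A Linear Ratio

*Proposition 4:* Homogeneous networks admit a polynomial-time $(1,6n)$-approximation.

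*Proof:* A layout is reachable from all nodes exactly when it meets every strongly connected component that has no outgoing link. Among such layouts of size $m$, minimize $W(S)=\sum_{v\notin S}w(v)e_v^{\rm tx}$. To do so, take a node with the largest term from each such component, and then take the largest remaining terms. All these layouts satisfy $W(S)\le\rho(w,S)\le2nW(S)$, so this is an oracle of ratio $2n$. ■

### B. Sampling Balls of Few Radii

Proposition 3 superposes $k$ noncrossing families at separated scales. We now show that the number of scales is essentially the only obstacle.

Let $Y\subseteq\mathcal V$ and $r\ge0$. A nonempty set $A$ is a *clean trace of $Y$ at radius $r$* if some node $i$ satisfies

$$A=B(i,r)\cap Y=B(i,2r)\cap Y.$$

*Lemma 5:* For an absolute constant $C$ and all $Y$, $r$ and $s\ge1$, at most $Cs^4|Y|$ clean traces of $Y$ at radius $r$ have size at most $s$.

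*Proof:* See Appendix B. ■

For $U\subseteq\mathcal V$ and radii $\mathbf r=(r_i)$, define the linear program

$$\tau(U,\mathbf r)=\min\{x(\mathcal V):\ x\ge0,\ \ x(B(i,r_i))\ge1\ \ \forall i\in U\},\tag{2}$$

where $x(A)=\sum_{v\in A}x_v$. A *$t$-sample of $x$* contains each node $v$ independently with probability $1-e^{-tx_v}$. Its expected size is at most $t\,x(\mathcal V)$, and it misses a set $A$ with probability $e^{-tx(A)}$.

Each ball in (2) is thus missed with probability at most $e^{-t}$. The next lemma shows that the cost of repairing *all* missed balls decays at almost the same rate.

*Lemma 6:* For every $\eta\in(0,1/10]$, there are a constant $C_\eta$ and a factor $K=O(\log n)^{O_\eta(1)}$ with the following property. Let $\mathbf r$ take at most $k$ values, let $x$ be feasible for (2), and let $Z$ be a $t$-sample of $x$ with $t\ge2/\eta$. Put $U'=\{i\in U:B(i,Kr_i)\cap Z=\emptyset\}$. Then

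$$\mathbb E\,\tau(U',K\mathbf r)\le C_\eta\,k\,e^{-(1-5\eta)t}\,x(\mathcal V).$$

*Proof:* See Appendix C. ■

### C. The Approximation Algorithm

Put $\lambda_\Sigma=\sum_i\lambda_i$ and $\sigma=\lambda_\Sigma/\min_i\lambda_i$. Then $\sigma\ge n$, with equality for identical rates.

*Proposition 5:* For every $\epsilon\in(0,1)$ and every sufficiently large constant $\beta$, all networks of Section III admit a $(\beta,O(\sigma^{e^{-(1-\epsilon)\beta}}))$-approximation in expected polynomial time.

*Proof:* Set

$$\eta=\frac{\epsilon}{10},\qquad t_0=(1-3\eta)\beta,\qquad k=\left\lfloor\frac{\eta\,e^{(1-5\eta)t_0}}{4C_\eta}\right\rfloor .$$

Since $(1-5\eta)(1-3\eta)\ge1-0.8\epsilon$, for large $\beta$ we have $k\ge2e^{(1-\epsilon)\beta}$ and $t_0\ge2/\eta$.

*Choosing radii.* Solve the p-median relaxation

$$\min\sum_{i,s}\lambda_i\,d(i,s)\,y_{is}\quad\text{subject to}\quad\sum_sy_{is}=1,\quad0\le y_{is}\le x_s,\quad x(\mathcal V)\le m,$$

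omitting pairs at infinite distance. Let $L\le\rho^*$ be its value, and put $D_i=\sum_sd(i,s)y_{is}$. Markov's inequality gives $x(B(i,D_i/\eta))\ge1-\eta$.

Let $r_i$ be the smallest of the $k$ numbers

$$\sigma^{a/k}L/(\eta\lambda_\Sigma),\qquad a=1,\dots,k,$$

that is at least $D_i/\eta$. It exists because $D_i\le L/\lambda_i$. We have $r_i\le\sigma^{1/k}(D_i+L/\lambda_\Sigma)/\eta$, and so

$$\sum_i\lambda_ir_i\le\frac{2\sigma^{1/k}L}{\eta},\qquad\tau(\mathcal V,\mathbf r)\le\frac m{1-\eta}.\tag{3}$$

*Rounding.* Put $t_q=2^qt_0$, and let $Q\ge0$ be the least integer with $t_Q\ge\ln(2n/\eta)$. Start with $U_0=\mathcal V$. For $q=0,\dots,Q$:

1. Find an optimal solution for $\tau_q=\tau(U_q,K^q\mathbf r)$.
2. Draw a $t_q$-sample $Z_q$ of this solution.
3. Put $U_{q+1}=\{i\in U_q:B(i,K^{q+1}r_i)\cap Z_q=\emptyset\}$.

Accept $S=\bigcup_qZ_q$ if $|S|\le\beta m$ and $U_{Q+1}=\emptyset$. Otherwise repeat the rounding.

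*Probability of acceptance.* Lemma 6 and the choice of $k$ give $\mathbb E\tau_{q+1}\le(\eta/4)\,\mathbb E\tau_q$. Together with (3), this yields

$$\mathbb E|S|\le\sum_qt_q\,\mathbb E\tau_q\le\frac{(1-3\eta)\beta m}{(1-\eta)(1-\eta/2)}\le(1-\eta)\beta m.$$

Hence $|S|>\beta m$ has probability at most $1-\eta$. The last round leaves $U_{Q+1}$ nonempty with probability at most $ne^{-t_Q}\le\eta/2$. Each attempt is therefore accepted with probability at least $\eta/2$.

*Cost.* In an accepted layout, every node $i$ has a sink in $B(i,K^{Q+1}r_i)$. Since $Q=O(\log\log n)$, we have $K^{Q+1}=2^{O_\eta((\log\log n)^2)}=O(n^{1/k})$. By (3),

$$\rho(w,S)=O(\sigma^{2/k})\,\rho^*.$$

Finally $2/k\le e^{-(1-\epsilon)\beta}$, and Lemma 1(b) completes the proof. ■

### D. The Tradeoff

*Theorem 1:* [SINK–LIFETIME TRADEOFF] Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $\beta_0>1$ such that $\delta(\beta)=1$ for $1\le\beta\le\beta_0$. Moreover, $\delta(\beta)>0$ for every $\beta\ge1$, and

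$$\lim_{\beta\to\infty}\frac{\ln\delta(\beta)}{\beta}=-1.$$

*Proof:* Propositions 2 and 4 give the first claim. Propositions 3 and 5 give $e^{-(1+\epsilon)\beta}\le\delta(\beta)\le e^{-(1-\epsilon)\beta}$ for every $\epsilon\in(0,1)$ and all large $\beta$. Positivity for every $\beta$ follows because $\delta$ is nonincreasing. ■

## VII. CONCLUSION

The constant factor inferred in [1] is NP-hard to attain even for identical sensors. With unequal ranges, it stays NP-hard for any constant multiple of the sinks. For homogeneous networks, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have found the optimal exponent for $\beta$ near 1 and its exact rate of decay for large $\beta$.

These are worst-case statements. The hard instances have very uneven density, and those of Proposition 3 use a ratio of ranges that grows quickly with $\beta$. We have not determined $\delta(\beta)$ for intermediate $\beta$, nor the tradeoff for large $\beta$ when the ratio of ranges is an absolute constant.

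## APPENDIX A
### PROOF OF LEMMA 4

We use the following form of LABEL COVER [15], [21]. An instance is a biregular bipartite graph on $\mathcal A\cup\mathcal B$, with a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge $uv$, where $u\in\mathcal A$ and $v\in\mathcal B$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. There is an absolute constant $c_0$ such that, for each $\gamma\in(0,1/2)$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\gamma$ of the edges can be satisfied. This holds with all degrees and alphabet sizes at most $\gamma^{-c_0}$.

Set

$$\eta=\epsilon/4,\qquad D=1+\lceil1/\eta\rceil,\qquad L=\lceil(1+\eta)D\beta\rceil,\qquad\gamma=\frac{\eta}{4D^2L^2}.$$

Write $[D]=\{1,\dots,D\}$. Choose a family $\mathcal G$ of functions $\Gamma\to[D]$ with this property: for every partial function $\varphi$ from $\Gamma$ to $[D]$ defined on at most $L$ labels, some $g\in\mathcal G$ differs from $\varphi$ throughout its domain.

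A random $g$ works for a given $\varphi$ with probability at least $(1-1/D)^L$, and there are at most $(1+D|\Gamma|)^L$ choices of $\varphi$. By a union bound, we can take

$$|\mathcal G|\le\left\lceil(1-1/D)^{-L}\bigl(1+L\ln(1+D|\Gamma|)\bigr)\right\rceil .$$

This family has constant size and can be found by exhaustive search.

*The instance.* The points are $\mathcal A\times\Sigma$, and $m=|\mathcal A|$. A *test* is a vertex $v\in\mathcal B$ with a sequence $u_1,\dots,u_D$ of its neighbors, repetitions allowed. For each test and each $g\in\mathcal G$, form the set

$$\{(u_a,\xi):\ a\in[D],\ g(\pi_{u_av}(\xi))=a\}.$$

If one of these sets is empty, there is no hitting set, and we output a fixed negative instance instead.

*Colors.* A vertex of $\mathcal A$ occurs in at most $D\gamma^{-c_0D}$ tests. So each set meets fewer than $|\mathcal G|D^2\gamma^{-c_0D}$ others. Also $(1-1/D)^{-L}\le e^{L/(D-1)}\le e^{(1+\eta)^2\beta+1}$. Greedy coloring therefore uses at most

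$$\beta^{O_\eta(1)}e^{(1+\eta)^2\beta}\le e^{(1+\epsilon)\beta}$$

colors when $\beta$ is large.

*Completeness.* A satisfying labeling selects one point for each $u\in\mathcal A$. These $m$ points hit the set of a test and a function $g$ at the position $a=g(\text{label of }v)$.

*Soundness.* Let $X$ be a hitting set of size at most $\beta m$, and put $X_u=\{\xi:(u,\xi)\in X\}$. In a uniformly random test, each $u_a$ is uniform in $\mathcal A$. By Markov's inequality, at least a fraction $\eta/2$ of the tests satisfy $\sum_a|X_{u_a}|\le L$.

In each such test, the sets $\pi_{u_av}(X_{u_a})$ intersect for two distinct positions. Otherwise, assigning the value $a$ on the $a$th set would define a partial function $\varphi$, and the corresponding $g\in\mathcal G$ would give a set missed by $X$.

Label each $u$ by a random member of $X_u$, or arbitrarily if $X_u$ is empty. The two positions just found receive equal projected labels with probability at least $L^{-2}$. By symmetry, positions 1 and 2 of a random test agree with probability at least $\eta/(2D^2L^2)=2\gamma$.

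Now label each $v$ by the projection from a random neighbor. The expected fraction of satisfied edges is at least $2\gamma$. So a negative LABEL COVER instance yields no such $X$. ■

## APPENDIX B
### PROOF OF LEMMA 5

Fix $r$. If $A$ is a clean trace of $Y$ and $Y'\subseteq Y$, then $A\cap Y'$ is empty or is a clean trace of $Y'$. We use this throughout.

*Step 1: The two-element clean traces of any $Y$ form a planar graph.* For each such trace $A$, choose a witness $i$. Draw the edge $A$ along cheapest paths from $i$ to its two members, with links drawn as segments.

Suppose the curves of disjoint traces $A,A'$, with witnesses $i,i'$, meet. Then a link $(u,v)$ on the path from $i$ to some $z\in A$ shares a point with a link $(u',v')$ on the path from $i'$ to some $z'\in A'$. The triangle inequality through that point gives

$$|uv'|+|u'v|\le|uv|+|u'v'|\le R_u+R_{u'}.$$

By symmetry, assume $|uv'|\le R_u$. Follow the first path to $u$, step to $v'$ unless $u=v'$, and follow the second path to $z'$. Each visit on this walk costs no more than it did on its original path. Hence $d(i,z')\le2r$. Cleanness now gives $z'\in A$, a contradiction.

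So edges without a common endpoint have disjoint curves. This persists under a small perturbation to general position. The Hanani–Tutte theorem [22] states that a graph is planar if it has a drawing in which every two such edges cross an even number of times. This proves Step 1.

Since $K_5$ is not planar, the clean traces shatter no five nodes. By the Sauer–Shelah lemma [23], any set of $h\ge1$ nodes contains $O(h^4)$ clean traces.

*Step 2: Counting.* We may assume $s\ge2$. Call two nodes *partners* if they lie in a common clean trace of size at most $s$. Keep each node of $Y$ independently with probability $1/s$. A given pair of partners becomes a two-element clean trace with probability at least

$$s^{-2}(1-1/s)^{s-2}\ge1/(es^2).$$

By Step 1, the expected number of two-element clean traces is at most $3|Y|/s$. So there are at most $3es|Y|$ pairs of partners, and some node $y$ has at most $6es$ partners.

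Consequently, $O(s^4)$ clean traces of size at most $s$ contain $y$. The others remain distinct clean traces of $Y\setminus\{y\}$. Induction on $|Y|$ completes the proof. ■

## APPENDIX C
### PROOF OF LEMMA 6

Assume $U\ne\emptyset$, so that $x(\mathcal V)\ge1$. Put $\theta=\eta^2$. Let $J$ be the least integer with $(1+\theta)^J\ge1+\ln n$, and let $K=2^J$.

*Types.* For $i\in U$, put $\mu_{ij}=x(B(i,2^jr_i))$. The *type* of $i$ is the least $j\in\{0,\dots,J-1\}$ with $\mu_{i,j+1}\le(1+\theta)\mu_{ij}$. A node of type $j$ has $\mu_{ij}\ge(1+\theta)^j$. A node without a type has $\mu_{iJ}\ge1+\ln n$, so it lies in $U'$ with probability at most $e^{-t}/n$.

*A larger sample.* Put $M=t/\eta$. At each node $v$, place an independent Poisson number of tokens with mean $Mx_v$. Color each token independently red with probability $\eta$, and blue otherwise.

The nodes holding a red token form a $t$-sample, which we take as $Z$. The blue counts are independent Poisson variables with means $(1-\eta)Mx_v$, and they are independent of $Z$. Let $Y$ be the set of nodes holding any token, and put

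$$s_j=(1-2\eta)M(1+\theta)^j.$$

Build a vector $y$ by adding the following contributions.

- Put mass 1 on each node of $U'$ that has no type.
- For each value $r$ of $\mathbf r$ and each $j<J$, consider every clean trace of $Y$ at radius $2^jr$. If it holds $s\ge s_j$ tokens, all blue, put mass $2e^{2\theta s}$ on its first node in a fixed order.

Define $x'=\mathbb E[y\mid Z]$. We show that $x'$ is feasible for $\tau(U',K\mathbf r)$, and then bound its expected mass.

*Feasibility.* Condition on $Z$, and let $i\in U'$. If $i$ has no type, the mass on $i$ itself suffices. Otherwise let $j$ be its type, and write $\mu=\mu_{ij}\ge1$. The ball $B(i,2^{j+1}r_i)$ holds no red token.

The shell $B(i,2^{j+1}r_i)\setminus B(i,2^jr_i)$ has $x$-mass at most $\theta\mu$. So it holds no blue token with probability at least $e^{-\theta M\mu}$.

Independently, by Chebyshev's inequality, the inner ball $B(i,2^jr_i)$ holds at least $(1-2\eta)M\mu$ blue tokens with probability at least

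$$1-\frac{M\mu}{(\eta M\mu)^2}=1-\frac1{\eta t\mu}\ge\frac12 .$$

When both events occur, $B(i,2^jr_i)\cap Y$ is an all-blue clean trace with $s\ge\max\{s_j,M\mu/2\}$ tokens. It then receives mass at least $2e^{\theta M\mu}$. Therefore

$$x'(B(i,Kr_i))\ge\tfrac12e^{-\theta M\mu}\cdot2e^{\theta M\mu}=1.$$

*Mass.* Now condition on the uncolored tokens instead. By Lemma 5, for each pair $(r,j)$, at most $Cs^4|Y|$ clean traces hold exactly $s$ tokens. Each is all blue with probability $(1-\eta)^s\le e^{-\eta s}$. Since $\mathbb E|Y|\le Mx(\mathcal V)$,

$$\mathbb E\,x'(\mathcal V)=\mathbb E\,y(\mathcal V)\le e^{-t}+2CkM\,x(\mathcal V)\sum_{j<J}\ \sum_{s\ge s_j}s^4e^{-(\eta-2\eta^2)s}.$$

Every $s$ in this sum satisfies $s\ge s_0\ge1$ and $M\le2s$. It occurs for at most $1+\log_{1+\theta}s$ values of $j$. The series

$$\sum_{s\ge1}s^5(1+\log_{1+\theta}s)\,e^{-\eta^2s}$$

converges to a constant depending only on $\eta$. Hence

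$$\mathbb E\,x'(\mathcal V)\le e^{-t}+O_\eta(1)\,k\,x(\mathcal V)\,e^{-(\eta-3\eta^2)s_0}.$$

Finally, $(\eta-3\eta^2)s_0=(1-3\eta)(1-2\eta)t\ge(1-5\eta)t$. The term $e^{-t}$ is absorbed because $k\,x(\mathcal V)\ge1$. ■
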